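\documentclass[mlabstract]{jmlr}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\br}[1]{\left(#1\right)}

\jmlrvolume{}
\firstpageno{1}
\jmlryear{2027}
\title{The Reference Prior for a High-Dimensional Bounded Normal Mean Has $R^2/4d$ Shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We count the spherical shells in the reference prior, or least favourable prior under log loss, for a Gaussian mean in a ball of radius $R$ in high dimension $d$.
Their number is asymptotic to $R^2/4d$ when $d\ll R^2\ll d^3$, and at $R^2\asymp d^3$ we find the exact crossover towards the $R^{4/3}$ growth known in one dimension.
\end{abstract}
\begin{keywords}
Reference Priors, Minimax Prediction, Total Positivity.
\end{keywords}

\section{Introduction}
\label{sec:intro}

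The reference prior of an experiment maximises the mutual information between the parameter and the data \citep{bernardo1979}.
It is least favourable for prediction under log loss, and its Bayes mixture is the minimax predictor \citep{haussler1997}.
With finitely many observations it is typically singular, and \citet{mattingly2018} read its support as the effective model that the data can resolve.
The basic example is a Gaussian mean in a ball of radius $R$ in $\R^d$, also known as the amplitude-constrained Gaussian channel.
Here the prior is carried by finitely many concentric spheres, called shells \citep{smith1971, shamai1995, rassouli2016}.
The classical proofs of this fact leave open how large their number $K$ is.

For $d=1$, \citet{mattingly2018} and \citet{abbott2019} predicted that $K$ grows as the $4/3$ power of the Fisher-Rao length $2R$.
After the lower bounds of \citet{wang2025} and \citet{firdaus2026}, an exact counting law has recently been obtained \citep{counting2026}.
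Much less is known in high dimension.
A single shell is optimal up to a radius of about $1.86\sqrt d$ \citep{dytso2019}, and $K=O(R^2)$ for each $d$ \citep{dytso2020}.
Beyond the single-shell range, we know of no result that gives the order of $K$ as $d$ grows.

We determine this order for all $R=O(d^{3/2})$.
Whenever $K$ diverges in this range, we also obtain the leading constant and the limiting distribution of the radii.
The count is not a function of the radial Fisher-Rao length alone: for $d\ll R^2\ll d^3$ the \emph{squared} radii are asymptotically uniform, with mean spacing $4d$.
The proof compares the reference prior with explicit grids of shells through a nonlinear comparison theorem.

\section{Background}

\paragraph{Reference priors}
Let $Y=\theta+Z$, where $|\theta|\le R$ and $Z$ is standard Gaussian in $\R^d$, with density $\gamma_d$.
By sufficiency, this covers $n$ observations of a mean in the unit ball, with $R^2=n$.
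Let $\pi^*$ maximise $I(\theta;Y)$, and let $\mathsf{C}$ be the maximum.
We use the following standard facts \citep{smith1971, rassouli2016}.
The prior $\pi^*$ is unique, rotation invariant and carried by finitely many spheres.
Moreover,
\[
    \text{KL}\br{N(\theta,I_d)\,\|\,\pi^* * \gamma_d}\le \mathsf{C} \quad\text{for } |\theta|\le R,
\]
with equality on the support of $\pi^*$.
We write $s_1<\dots<s_K$ for the squared radii of the spheres, counting an atom at the origin as a shell.

\paragraph{Shell measures and margins}
A \emph{shell measure} $\mu$ is a nonzero, finite, positive, rotation-invariant measure carried by finitely many spheres about the origin.
Its \emph{nodes} are their squared radii.
For $s\ge0$, let $U_s=|\theta+Z|^2$ with $|\theta|^2=s$.
We continue this family past the origin by letting $U_s\sim\chi^2_{d+s}$ for $-d<s<0$, so that $\E U_s=s+d$ in both cases.
Let $p(s,\cdot)$ be the density of $U_s$, and define
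\[
    f_\mu(|y|^2)=\int\gamma_d(y-\theta)\,\mu(d\theta), \qquad g_\mu(s)=\E\log f_\mu(U_s).
\]
We call $g_\mu$ the \emph{margin} of $\mu$.
Lebesgue measure $\lambda$ has $f_\lambda=1$ and $g_\lambda=0$.
For $\mu^*=e^{\mathsf{C}}(2\pi e)^{d/2}\pi^*$, the margin at $|\theta|^2$ is $\mathsf{C}$ minus the divergence above, so
\begin{equation}\label{eq:kkt}
    g_{\mu^*}\ge0 \text{ on } [0,R^2], \qquad g_{\mu^*}(s_l)=0 \text{ for } l=1,\dots,K.
\end{equation}

\paragraph{Comparing shell measures}
Our main tool says that the zeros of the margin control the positions of the nodes.
It is proved in Appendix \ref{proof:comparison}.
\begin{theorem}\label{thm:comparison}
    Let $\mu,\mu'$ be shell measures.
    Suppose that $g_\mu$ vanishes at $z_1<\dots<z_{2k}$ and $g_{\mu'}$ at $z_1'<\dots<z_{2k}'$, where $-d<z_j\le z_j'$ for all $j$.
    Then both measures have at least $k$ nodes, and the $k$ smallest nodes of $\mu$ are termwise at most the $k$ largest nodes of $\mu'$.
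\end{theorem}
This is a nonlinear counterpart of the Markov--Krein theory of Gaussian quadrature \citep{karlin1966}.
Its proof rests on counting sign changes \citep{karlin1968}, a technique brought to this problem by \citet{dytso2020}.

\paragraph{Intuition behind the spacing}
A shell with node $b\gg d$ produces a bump in $f_\mu$ centred near $b-d$.
A parameter with $|\theta|^2=s$ produces observations with $|Y|^2$ near $s+d$.
The shell therefore produces a bump in the margin centred near $b-2d$.
By \eqref{eq:kkt}, this bump has to end at $b$ itself.
If it is symmetric, it begins at $b-4d$, and that is where the next shell must sit.
When the bumps overlap heavily, their interaction adds a correction of relative size $R^2/d^3$.

\section{Main Result}

Let $\rho_0\equiv1/4$.
For $\tau>0$, let $\rho_\tau$ be the continuous function on $(0,1]$ that is positive on $(0,1)$ and solves
\begin{equation}\label{eq:profile}
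    4\rho-128\pi^2\tau\br{x\rho^3+2x^2\rho^2\rho'}=1, \qquad \rho(1)=0.
\end{equation}
Appendix \ref{proof:profile} shows that it exists and is unique and bounded.
The following theorem is proved in Appendix \ref{proof:main}.
\begin{theorem}\label{thm:main}
    Suppose that $d\to\infty$, $R^2/d\to\infty$ and $R^2/d^3\to\tau\in[0,\infty)$.
    Then, for every $x\in(0,1]$,
    \[
        \frac{d}{R^2}\,\#\{l: s_l\le xR^2\}\ \longrightarrow\ \int_0^x\rho_\tau(u)\,du.
    \]
\end{theorem}
Taking $x=1$, and treating bounded $R^2/d$ by the same argument, gives the total count.
\begin{corollary}\label{cor:count}
    If $d\ll R^2\ll d^3$, then
    \[
        K=(1+o(1))\,\frac{R^2}{4d}.
    \]
    For each $T>0$ there are $c_T,C_T>0$ such that $c_T(1+R^2/d)\le K\le C_T(1+R^2/d)$ for all large $d$ and all $R^2\le Td^3$.
\end{corollary}
For a mean in the unit ball, the prior thus has one shell for every $4d$ observations as long as $d\ll n\ll d^3$.
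The corollary improves the $O(R^2)$ bound of \citet{dytso2020} by a factor $d$, and shows that its exponent is attained in high dimension.
In particular, the number of shells stays bounded when the signal-to-noise ratio per coordinate is fixed.

Equation \eqref{eq:profile} also shows where the exponent $4/3$ appears.
As $\tau\to\infty$,
\begin{equation}\label{eq:large-tau}
    \int_0^1\rho_\tau\sim\frac{3}{8\pi}\br{\frac{3\pi}{2\tau}}^{1/3},
\end{equation}
so the count in Theorem \ref{thm:main} approaches $0.200\,R^{4/3}$.
The closest earlier result is the scalar law of \citet{counting2026}, which also gives a limiting density of support points, using a quadrature estimate and a localised Fourier identity.
The description of the optimal prior as a slowly varying grid goes back to the heuristic derivation of \citet{abbott2019}.

\section{Conclusion}
In high dimension, the reference prior for a bounded normal mean has a number of shells that is linear in the sample size, until the sample size is of order $d^3$.
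Our theorem does not cover $R\gg d^{3/2}$, which includes fixed $d$.
There we expect the count suggested by \eqref{eq:large-tau}, but our grids do not control the shells nearest the origin.
Error rates, and the spacing of individual shells, also remain open.

\newpage

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:comparison}}\label{proof:comparison}

In this subsection $d$ is fixed, and constants may depend on it.
A function $v$ \emph{alternates} on $t_0<\dots<t_n$ with initial sign $\chi\in\{\pm1\}$ if $\chi(-1)^iv(t_i)\ge0$ for all $i$.
Sign changes of a rotation-invariant measure are counted along the radius.

\begin{lemma}\label{lem:signs}
    Let each of $\mu\ne\mu'$ be a shell measure or $\lambda$.
    Suppose that $\mu-\mu'$ has $n$ sign changes and first sign $\chi$.
    Then $g_\mu-g_{\mu'}$ does not alternate on $n+1$ points of $(-d,\infty)$ with initial sign $-\chi$.
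    Consequently, it does not alternate on $n+2$ points, and it has at most $n$ zeros.
    If it has $n$ zeros, its sign at any other point $t$ is $\chi(-1)^j$, where $j$ is the number of zeros below $t$.
\end{lemma}
\begin{proof}
    Recall that a kernel is strictly totally positive if all its ordered minors are positive.
    The map $\mu\mapsto f_\mu$ has a kernel $e^{-(s+u)/2}\sum_{j\ge0}c_j(su)^j$ on $[0,\infty)^2$, with all $c_j>0$.
    It is strictly totally positive by the Cauchy--Binet formula and the positivity of generalised Vandermonde determinants.
    The same argument applies to $p$ on $(-d,\infty)\times(0,\infty)$.
    Indeed, $p(s,\cdot)$ is a mixture of the $\chi^2_\nu$ densities, with $\nu=d+s$ for $s<0$ and $\nu\sim d+2\,\text{Poisson}(s/2)$ for $s\ge0$.
    The mixing matrix is block diagonal, with an identity block and a Poisson block, so its maximal minors are nonnegative and one of them is positive.

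    Now apply either kernel to a measure with $n$ sign changes and first sign $\chi$.
    Split the measure into $n+1$ consecutive pieces of constant sign.
    The values of its transform at $n+1$ points form the vector $Ae$, where $e_j=\chi(-1)^j$ and $A$ is a strictly totally positive matrix.
    Since $A^{-1}$ has a checkerboard sign pattern, $Ae$ cannot alternate with initial sign $-\chi$.
    Dropping the first or the last point shows that the transform cannot alternate on $n+2$ points.

    Hence $f_\mu-f_{\mu'}$ has at most $n$ sign changes, with first sign $\chi$ if it has $n$.
    The function $\log f_\mu-\log f_{\mu'}$ has the same signs, and applying $p$ to it gives the claim.
    The last two assertions follow because a zero can be given either sign.
\end{proof}

\begin{lemma}\label{lem:existence}
    For every $\z=(z_1<\dots<z_{2k})$ in $(-d,\infty)$, there is a unique shell measure $\mu_\z$ with exactly $k$ nodes, all positive, whose margin vanishes on $\z$.
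    Its nodes are increasing functions of each $z_j$.
\end{lemma}
\begin{proof}
    Let $\Omega_k\subset\R^{2k}$ be the set of measures with $k$ positive nodes whose margin has $2k$ zeros.
    By Lemma \ref{lem:signs} with $\mu'=\lambda$, such a margin has no further zero, changes sign at each zero, and is negative before the first and after the last.
    So $\Omega_k$ is open, and the map from $\Omega_k$ to the ordered zeros is continuous.
    It is injective, because the difference of two such measures has at most $2k-1$ sign changes.
    By invariance of domain its image is open.
    The set of all $\z$ is connected, so it suffices to show that the image is nonempty and closed.

    Suppose that $\mu$ gives mass $W$ to a sphere of radius $r\ge1$.
    The part of this sphere within distance $1$ of one of its points has mass at least $cWr^{1-d}$.
    Keeping only this part gives
    \begin{equation}\label{eq:cap}
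        g_\mu(r^2)\ge\log W-(d-1)\log r-C.
    \end{equation}
    If $W\le Cr^d$, the contribution of the sphere to $f_\mu(u)$ is at most $C(1+u)^{d/2}$, and it tends to zero locally uniformly as $r\to\infty$.

    To see that $\Omega_k$ is nonempty, add a sphere of large radius $r$ and mass $r^d$ to an element of $\Omega_{k-1}$.
    The old sign changes persist, the margin is positive at $r^2$ by \eqref{eq:cap}, and it tends to $-\infty$ at infinity.
    This creates two more zeros.
    For $k=1$, use this sphere alone; its margin at $0$ is negative for large $r$.

    To see that the image is closed, let $\mu_n\in\Omega_k$ have zeros converging to $\z$.
    Along a subsequence, each node converges or tends to infinity.
    The masses at convergent nodes are bounded, since otherwise the margin at the first zero would diverge.
    The other nodes eventually lie beyond the last zero, so \eqref{eq:cap} bounds their masses by $Cr^{d-1}$.
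    Along a further subsequence, therefore, $f_{\mu_n}\to f_\mu$ locally uniformly, under a common polynomial bound, where $\mu$ has at most $k$ nodes.
    We have $\mu\ne0$, as otherwise the margins would tend to $-\infty$ locally uniformly.
    Then $|\log f_{\mu_n}(u)|\le C(1+u)$, so $g_\mu$ vanishes on $\z$.
    By Lemma \ref{lem:signs}, $\mu-\lambda$ has at least $2k$ sign changes, which forces $k$ distinct positive nodes.
    Thus $\mu\in\Omega_k$.

    Finally, let $\z'$ differ from $\z$ only in that $z_j'>z_j$.
    Then $g_{\mu_\z}-g_{\mu_{\z'}}$ vanishes at the $2k-1$ common points, so the two sets of nodes strictly interlace.
    At $z_j$, which has $j-1$ common points below it, the difference equals $-g_{\mu_{\z'}}(z_j)$ and has sign $(-1)^{j-1}$.
    By Lemma \ref{lem:signs}, the first sign of $\mu_\z-\mu_{\z'}$ is positive.
    Each node of $\mu_\z$ is therefore below the corresponding node of $\mu_{\z'}$.
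\end{proof}

We can now prove Theorem \ref{thm:comparison}.
\begin{proof}
    Either $\mu=\mu_\z$, or $\mu-\mu_\z$ has at least $2k$ sign changes by Lemma \ref{lem:signs}.
    In the second case, $\mu$ has a node in each of the $k+1$ intervals cut out by the nodes of $\mu_\z$.
    In both cases, the $k$ smallest nodes of $\mu$ are termwise at most the nodes of $\mu_\z$.
    Likewise, the $k$ largest nodes of $\mu'$ are termwise at least those of $\mu_{\z'}$.
    To conclude, move $\z$ to $\z'$ one entry at a time, starting from the largest, and apply Lemma \ref{lem:existence}.
\end{proof}

\subsection{The profile equation}\label{proof:profile}

It is convenient to work with $a_\tau=2\pi\rho_\tau$, for which \eqref{eq:profile} reads $\F[a_\tau]=\pi$, where
\[
    \F[a]=2a-16\tau\br{xa^3+2x^2a^2a'}.
\]

\begin{lemma}\label{lem:profile}
    The function $a_\tau$ is well defined and bounded, and \eqref{eq:large-tau} holds.
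    For every small $\delta>0$ there are polynomials $a^+,a^-$ such that
    \begin{itemize}
        \item $a^+>0$ on $[0,1+\delta]$, and $\F[a^+]>\pi$ on $[0,1]$;
        \item $a^->0$ on $[\delta,1)$, $a^-$ has a simple zero at $1$, and $\F[a^-]<\pi$ on $[\delta,1]$;
        \item $\int_0^1|a^+-a_\tau|$ and $\int_\delta^1|a^--a_\tau|$ tend to zero with $\delta$.
    \end{itemize}
\end{lemma}
\begin{proof}
    For $\tau=0$, take $a^+=\pi/2+\delta$ and $a^-=(\pi/2-\delta)(1-x^n)$ with $n\ge1/\delta$.

    For $\tau>0$, consider $\F[a]=c$ with $a(X)=0$, for $(c,X)$ near $(\pi,1)$.
    In terms of $w=a^3$, this is
    \[
        \tfrac{32}{3}\tau x^2w'=2w^{1/3}-16\tau xw-c.
    \]
    In the direction of decreasing $x$, this equation satisfies a one-sided Lipschitz condition and has linear growth.
    It thus has a unique solution on $(0,X]$, which depends continuously on $(c,X)$ and is positive for $x<X$.

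    Put $y=\sqrt x$ and $k=2ya$. Then
    \begin{equation}\label{eq:k}
        \tau\frac{d(k^2)}{dy}=\frac1y-\frac ck.
    \end{equation}
    If $k\ge\epsilon$ and $y\le\epsilon/(2c)$, the right side is at least $1/(2y)$, which is not integrable at $0$.
    Hence $k\to0$ as $y\to0$.
    The same reasoning applied to $\frac{32}{3}\tau x^2w'=(2-4\tau k^2)a-c$ gives $a\to c/2$.
    Both limits are uniform in $(c,X)$, so the solutions are uniformly bounded.
    For $(c,X)=(\pi,1)$, equation \eqref{eq:k} gives $\tau k^3\le\frac{3\pi}{2}(1-y)$, and substituting this back shows that $\tau k^3\to\frac{3\pi}{2}(1-y)$ as $\tau\to\infty$.
    Since $\int_0^1\rho_\tau\,dx=\frac{1}{2\pi}\int_0^1k\,dy$, we obtain \eqref{eq:large-tau}.

    For $a^+$, take $(c,X)=(\pi+\delta,1+2\delta)$, and replace the solution on $[0,x_1]$ by the constant $a(x_1)$.
    For small $x_1$, the value of $\F$ there is close to $c$.
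    For $a^-$, take $(c,X)=(\pi-\delta,1-\delta)$, and replace the solution beyond $x_2<X$ by the segment joining $(x_2,a(x_2))$ to $(1,0)$.
    For $x_2$ close to $X$, the value of $\F$ on this segment is close to $0$.
    As $\F[a]$ is affine in $a'$, mollifying the corner preserves each strict inequality.
    So does approximation in $C^1$ by a polynomial, which for $a^-$ we adjust by a constant to vanish at $1$.
\end{proof}

\subsection{The margin of a slowly varying grid}\label{proof:grid}

We work along a sequence with $d\to\infty$, $S/d\to\infty$ and $S/d^3\to\tau<\infty$, and put $M=\log(S/d)$.
Fix $\delta,\eta\in(0,1/4)$ and the polynomials of Lemma \ref{lem:profile}.
Constants $c,C$ may depend on these choices, but not on $d$.
We use two types of grid, each specified by a frequency $\alpha$ and intervals $J\supset J_0\supset J_1$.
\begin{itemize}
    \item[(U)] $\alpha(s)=a^+(s/S)/d+M/s$, with
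    \[
        J=[d,(1+\delta)S], \quad J_0=[\tfrac32d,(1+\delta)S], \quad J_1=[\tfrac32d,(1+\tfrac\delta2)S].
    \]
    \item[(L)] $\alpha(s)=a^-(s/L)/d$, where $L=S+\sqrt{MdS}$, with
    \[
        J=[\delta L,\tfrac12(S+L)], \quad J_0=[\delta L,S), \quad J_1=[2\delta S,S).
    \]
\end{itemize}
Let $\varphi$ be an antiderivative of $\alpha$, and put
\[
    h=1/\alpha, \qquad \Pi(s)=16s\alpha^3+32s^2\alpha^2\alpha', \qquad \psi(s)=\varphi(s+2d)-\Pi(s+2d).
\]
In type (L) we have $L\sim S$ and $\alpha^2\ge cM/(dS)$ on $J$.
For both types, direct differentiation gives, uniformly on $J$,
\begin{equation}\label{eq:slow}
    \alpha+s|\alpha'|+s^2|\alpha''|=O(M/d), \qquad h'=o(1), \qquad h=o(s), \qquad \Pi=O(1).
\end{equation}
The first bound implies $\Pi'=o(\alpha)$, so $\psi$ is increasing.
Also, uniformly for $s\in J$ with $s\le S$,
\begin{equation}\label{eq:shift}
    \psi(s)-\varphi(s)=
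    \begin{cases}
        \F[a^+](s/S)+M\log(1+2d/s)+o(1) & \text{in type (U)},\\
        \F[a^-](s/S)+o(1) & \text{in type (L)}.
    \end{cases}
\end{equation}

\begin{proposition}\label{prop:grid}
    For either type, all large $d$ and every $\beta\in\R$, there is a shell measure with the following properties.
    Its nodes are exactly the points $b_l\in J_0$ with $\varphi(b_l)=\beta+2\pi l$, $l\in\mathbb{Z}$.
    For each $b_l\in J_1$, its margin has zeros $z_l^-<z_l^+$ satisfying
    \[
        \pi-\eta<\pm\br{\psi(z_l^\pm)-\varphi(b_l)}<\pi.
    \]
\end{proposition}

We first record some standard estimates for the kernel.
\begin{lemma}\label{lem:kernel}
    Let $u\ge0$ and $\sigma^2=\text{Var}\,U_u=2d+4u$.
    Uniformly in $u$, as $d\to\infty$, the density of $(U_u-u-d)/\sigma$ converges uniformly to $\gamma_1$, and
    \begin{align*}
        p(u,u+d+y)&\le\frac C\sigma\exp\br{-\frac{cy^2}{\sigma^2+|y|}} &&\text{for all } y,\\
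        p(u,u+d+y)&=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma}\exp\br{-(1+o(1))\frac{y^2}{2\sigma^2}} &&\text{for } y=o(\sigma^2).
    \end{align*}
\end{lemma}
\begin{proof}
    The cumulant generating function is $\Lambda(t)=-\frac d2\log(1-2t)+\frac{tu}{1-2t}$, and $\Lambda''(t)=\sigma^2(1+O(t))$ for $|t|\le1/4$.
    For $d\ge4$ we have $|e^{\Lambda(it)}|\le(1+\sigma^2t^2/2)^{-1}$, so Fourier inversion gives the first claim.
    Tilting $U_u$ by $e^{tU_u}$ gives the law of $(1-2t)^{-1}U_{u/(1-2t)}$, to which the first claim also applies.
    The upper bound follows by taking $t=c'y/(\sigma^2+|y|)$ with $c'$ small.
    The asymptotic formula follows by solving $\Lambda'(t)=u+d+y$.
\end{proof}

We now prove Proposition \ref{prop:grid}.
\begin{proof}
\emph{Step 1: the weights.}
Let $N$ be a scalar standard Gaussian, and for $v>0$ define
\[
    H_v(t)=\sqrt{\frac{2\pi}{v}}\sum_{j\in\mathbb{Z}}e^{-(t-2\pi j)^2/(2v)}=\sum_{j\in\mathbb{Z}}e^{-j^2v/2+ijt}, \qquad G_v(t)=\E\log H_v(t+\sqrt vN).
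\]
Both functions are even and $2\pi$-periodic.
By the Jacobi triple product, $H_v$ is strictly decreasing on $[0,\pi]$.
So is $G_v$, since
\[
    G_v'(t)=\frac1{2\pi}\int_0^\pi(\log H_v)'(u)\,[H_v(t-u)-H_v(t+u)]\,du.
\]
For $|t|\le\pi$, the two series give
\begin{equation}\label{eq:G}
    vG_v(t)\to-t^2/2 \quad (v\to0), \qquad e^vG_v(t)\to2\cos t-1 \quad (v\to\infty).
\end{equation}
Put $t_*=\pi-\eta/2$, $v(b)=(4b-2d)\alpha(b)^2$ and $m(b)=-G_{v(b)}(t_*)$.
We choose the masses so that
\[
    f(u)=\sum_lT_l(u), \qquad T_l(u)=2\pi h(b_l)\,e^{m(b_l)}\,p(u,b_l),
\]
and write $g$ for the margin.

Let $b_l\in J_1$ and $t\in\{\pm\pi,\pm(\pi-\eta)\}$.
Define $s$ by $\psi(s)=\varphi(b_l)+t$, and put $b=s+2d$.
This is possible, with $|b-b_l|=O(h(b_l))$, because $\Pi=O(1)$ and the range of $\varphi$ on each side of $J_1$ in $J$ diverges.
By the intermediate value theorem, it suffices to show that $g(s)$ has the sign of $t_*-|t|$ for large $d$.
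If this failed, it would fail along a subsequence of choices of $\beta,l,t$ on which $t$ is constant and $v=v(b)$ converges in $[0,\infty]$.
We fix such a subsequence.
Note that $v(\cdot)=O(M^2/d)=o(1)$ at the endpoint shared by $J_0$ and $J_1$, and that the other endpoint of $J_0$ is at distance at least $cS$ from $b$.

\emph{Step 2: tails.}
Extend $h$ to $[d,\infty)$, proportionally to $s$ below $J$ and as a constant above $J$.
The bounds $h'=o(1)$ and $h=o(s)$ persist.
Considering $s''\ge s'/2$ and $s''<s'/2$ separately, they give
\begin{equation}\label{eq:h}
    \frac{h(s'')^2}{s''}\le C\frac{h(s')^2}{s'}+o(1)\frac{(s''-s')^2}{s'+|s''-s'|} \qquad (s',s''\ge d).
\end{equation}
By \eqref{eq:G}, $|m(b_j)|\le C(1+h(b_j)^2/b_j)$.
Combine this with \eqref{eq:h} and Lemma \ref{lem:kernel}.
Since consecutive nodes are $(2\pi+o(1))h(b_j)$ apart, comparison with an integral gives, for $u,D\ge0$ and $u'=u+d$,
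\begin{equation}\label{eq:tail}
    \sum_{j:\,|b_j-u'|\ge D}T_j(u)\le C\exp\br{C\frac{h(u')^2}{u'}-\frac{cD^2}{u'+D}}.
\end{equation}

Write $\zeta=(u+d-b)/\sqrt b$.
In each case below we first show that $|\log f(u)|\le C(1+1/v)$ for $|\zeta|\le1$.
This implies
\begin{equation}\label{eq:growth}
    |\log f(u)|\le C(1+1/v)(1+\zeta^2) \qquad\text{for all } u\ge0.
\end{equation}
Indeed, the upper bound follows from \eqref{eq:tail} with $D=0$ and \eqref{eq:h}.
For the lower bound, let $y_0=\sqrt{b-d}$.
The function $\log f(y^2)+(y-y_0)^2/2$ is convex, being a log-Laplace transform up to an affine term.
It is $O(1+1/v)$ on an interval of fixed length about $y_0$, and $|\sqrt u-y_0|\le C|\zeta|$.

When $u=U_s$, the variable $\zeta$ is centred with bounded moments of all orders.
This also holds for $s<0$, since $s\ge-d/2-o(d)$.

\emph{Step 3: $v$ has a finite limit $v_0$.}
By \eqref{eq:slow}, $\Pi(b)=O(vM/d)=o(1)$.
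Hence $b_{l+j}=b+h(b)(2\pi j-t+o(1))$ for each fixed $j$ for which this node exists.
Put $\xi=\alpha(b)(u+d-b)$.
For bounded $\zeta$, Lemma \ref{lem:kernel} gives
\[
    T_{l+j}(u)=(1+o(1))\,e^{m(b_{l+j})}\sqrt{\frac{2\pi}{v}}\exp\br{-\frac{(t+\xi-2\pi j)^2+o(1)}{2v}}.
\]
By \eqref{eq:tail}, for each large fixed $j_0$ the nodes with $|j|\ge j_0$ contribute at most $Ce^{(C-cj_0^2)/v}$.

If $v_0=0$, then $\xi\to0$ and the term $j=0$ has the largest exponential order.
By \eqref{eq:G}, $v\log f(u)\to(t_*^2-t^2)/2$ for bounded $\zeta$.
The bound \eqref{eq:growth} gives uniform integrability, so $vg(s)\to(t_*^2-t^2)/2$.

If $v_0>0$, then the number of nodes on each side of $b_l$ diverges, by the last remark of Step 1.
Thus $f(u)=e^{-G_{v_0}(t_*)}H_{v_0}(t+\xi)+o(1)$ for bounded $\zeta$.
Here $b/d\to\infty$, and for $u=U_s$ the variable $\xi$ converges in law to $N(0,v_0)$.
By \eqref{eq:growth}, $g(s)\to G_{v_0}(t)-G_{v_0}(t_*)$.
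In both cases the sign is as required.

\emph{Step 4: $v\to\infty$.}
The margin is now of order $e^{-v}$, and we compute it by shifting contours.
Since $v\le C(b/d^2+M^2/d)$, we have $b/d^2\to\infty$.
Put $r=\sqrt b$ and $\omega=2r\alpha(b)$.
Using $b\le Cd^3$, we get
\[
    \omega^2=v+o(1), \qquad \omega\le Cr/d\le C\sqrt d, \qquad \omega^2=o(r), \qquad d=o(r).
\]
On the complex disc $|z-b|\le b/2$, the function $\varphi$ is analytic and $|\varphi^{(j)}|\le Cb^{1-j}/d$ for $j=1,2,3$.
For $q\in\{1,2\}$ and $0\le V\le r$, let $\Phi(y)=\varphi(y^2+qV)-\beta$.
For complex $y=r+O(\omega)$, it follows that
\begin{equation}\label{eq:Phi}
    \Phi'(y)=\omega+O\br{\frac{1+|y-r|}{d}}, \qquad \Phi''(y)=O\br{\frac1d}, \qquad \Phi'''(y)=O\br{\frac1{dr}},
\end{equation}
and that $2\omega^2\Phi''(y)=\Pi(b)+o(1)$.

Fix a large constant $B\ge10$, and let $I=\{u:|\sqrt u-r|\le B\omega\}$.
Let $W$ be an interval whose endpoints have square roots $r\pm2B\omega+O(1)$ and satisfy $\varphi-\beta\in\pi+2\pi\mathbb{Z}$.
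It has length $o(b)$, and $v(\cdot)=\omega^2+O(1)$ on it, so $W\subset J_0$.
By \eqref{eq:tail} and Lemma \ref{lem:kernel}, we may choose $B$ so that the following are $O(e^{-4\omega^2})$: the probability that $U_s\notin I$; and, for $u\in I$, the probability that $U_u\notin W$ and the contribution to $f(u)$ of the nodes outside $W$.

Let $E=e^{i(\varphi-\beta)}\mathbf{1}_W$.
With $V\sim\chi^2_{d-1}$ independent of $N$, define
\[
    F_q(u)=\E\,E\br{(\sqrt u+\sqrt qN)^2+qV}, \qquad q=1,2.
\]
Then $F_1(u)=\E E(U_u)$, and $F_2(s)=\E F_1(U_s)$ by the semigroup property.
On $(r,\infty)$, both the probability and the density of $V$ are at most $e^{-cr}$.
As $\omega^2=o(r)$, we may therefore discard the event $V>r$, and likewise $\sqrt u+\sqrt qN<0$, in the expectations and densities below.

We first evaluate $F_q(u)$ for $u\in I$.
Condition on $V$, put $\kappa=\Phi'(\sqrt u)$, and move the integral over $y=\sqrt u+\sqrt qN$ to the line $\text{Im}\,y=q\kappa$.
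The vertical sides contribute $O(e^{-4\omega^2})$, since $B\ge10$.
At $y=\sqrt u+x+iq\kappa$, Taylor's formula and \eqref{eq:Phi} give
\[
    i\Phi(y)-\frac{(y-\sqrt u)^2}{2q}=i\Phi(\sqrt u)-\frac{q\kappa^2}{2}-\frac{iq^2\kappa^2}{2}\Phi''(\sqrt u)-\frac{x^2}{2q}+O\br{\frac{1+\omega|x|}{d}}.
\]
Integrate over $x$ and then over $V$, noting that $\alpha(b)(V-d)\to0$ in probability.
We obtain $F_1=O(e^{-\omega^2/2})$ on $I$, and
\begin{equation}\label{eq:F}
    F_1(u)=e^{-\omega^2/2}\br{e^{i\omega(\sqrt u-r)+i\varsigma}+o(1)}, \qquad F_2(s)=e^{-\omega^2}\br{e^{it}+o(1)}.
\end{equation}
The first formula holds for bounded $\sqrt u-r$, with a real $\varsigma$ independent of $u$.
The second uses $\varphi(b)-\Pi(b)-\beta=t+2\pi l$.

Next consider $f^0(u)=\sum_{b_j\in W}2\pi h(b_j)p(u,b_j)$ for $u\in I$.
Condition on $V$, take $q=1$ and put $y_j=\sqrt{b_j-V}$.
By the residue theorem,
\[
    \sum_j\frac{2\pi\gamma_1(y_j-\sqrt u)}{\Phi'(y_j)}=\text{Re}\int_\Gamma\gamma_1(y-\sqrt u)\br{1+2e^{i\Phi}+\frac{2e^{2i\Phi}}{1-e^{i\Phi}}}dy,
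\]
where $\Gamma$ joins the ends of the interval $\{y>0:y^2+V\in W\}$ along three sides of a rectangle of height $\omega$ in the upper half-plane.
By \eqref{eq:Phi} and the choice of endpoints, $|1-e^{i\Phi}|\ge c$ on $\Gamma$.
On the top side, $\text{Im}\,\Phi=\omega^2+O(1)$.
The last term in the bracket thus contributes $O(e^{\omega^2/2-2\omega^2})$, and the other two can be integrated along the real axis.
Hence
\[
    f^0=1+2\,\text{Re}\,F_1+O(e^{-3\omega^2/2}) \quad\text{on } I.
\]
By \eqref{eq:G}, $e^{m(b_j)}-1$ is $O(e^{-\omega^2})$ on $W$, and it equals $e^{-\omega^2}(1-2\cos t_*+o(1))$ for bounded $\sqrt{b_j}-r$.
By \eqref{eq:tail} and $f^0=1+o(1)$, the same two estimates hold for $f-f^0$, on $I$ and for bounded $\sqrt u-r$ respectively.
Therefore \eqref{eq:growth} holds, and
\[
    \log f=2\,\text{Re}\,F_1-2(\text{Re}\,F_1)^2+(f-f^0)+O(e^{-3\omega^2/2}) \quad\text{on } I.
\]

Finally, take expectations at $u=U_s$.
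The complement of $I$ contributes $O(e^{-2\omega^2})$, by \eqref{eq:growth}, $|F_1|\le1$ and the Cauchy--Schwarz inequality.
By Lemma \ref{lem:kernel}, $\sqrt{U_s}-r$ converges in total variation to $N$.
So \eqref{eq:F} and the Riemann--Lebesgue lemma give $2\E(\text{Re}\,F_1(U_s))^2=(1+o(1))e^{-\omega^2}$.
Altogether,
\[
    e^{\omega^2}g(s)\ \longrightarrow\ 2\cos t-1+(1-2\cos t_*)=2(\cos t-\cos t_*),
\]
which has the sign of $t_*-|t|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\begin{proof}
Put $S=R^2$ and fix a small $\delta$.
By Lemma \ref{lem:profile} and \eqref{eq:shift}, we can fix $\eta$ such that, for large $d$ and all $s\in J$ with $s\le S$,
\begin{equation}\label{eq:strict}
    \psi(s)-\varphi(s)\ge\pi+2\eta \ \text{ in type (U)}, \qquad \psi(s)-\varphi(s)\le\pi-2\eta \ \text{ in type (L)}.
\end{equation}
We will slide each grid against the reference prior in phase steps of size at most $\eta$.

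\emph{Step 1: zeros for the reference prior.}
By Lemma \ref{lem:signs}, $g_{\mu^*}$ has finitely many zeros.
The measure $\mu_\epsilon=e^{-\epsilon}\mu^*$ has the same nodes as $\mu^*$, and margin $g_{\mu^*}-\epsilon$.
By \eqref{eq:kkt}, for small $\epsilon>0$ this margin has zeros $s_{l-1}^+<s_l^-$ in each interval $(s_{l-1},s_l)$, which converge to its ends as $\epsilon\to0$.

We also have $s_K=S$.
Otherwise $g_{\mu_\epsilon}$ would be negative at each node, positive somewhere between consecutive nodes and in $(s_K,S)$, and negative at infinity.
It would then alternate on $2K+1$ points if $s_1=0$, and on $2K+2$ points if $s_1>0$.
Both contradict Lemma \ref{lem:signs}, since $\mu_\epsilon-\lambda$ has $2K-1$ and $2K$ sign changes in the two cases.

\emph{Step 2: the upper bound.}
Use type (U), and let $\beta_+=\varphi(3d/2)-4\pi$.
For $\beta\le\beta_+$, call an index $l\le K$ \emph{active} if $\beta+2\pi l\ge\varphi(3d/2)$.
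Active indices are at least $2$.
We claim that
\begin{equation}\label{eq:upper}
    s_l\ge3d/2 \ \text{ and } \ \varphi(s_l)\ge\beta+2\pi l \quad\text{for every active } l.
\end{equation}
For very negative $\beta$ no index is active.
Suppose that \eqref{eq:upper} holds at $\beta$, and let $\beta\le\beta'\le\min(\beta+\eta,\beta_+)$.
Then
\begin{equation}\label{eq:ahead}
    \psi(s_l)\ge\beta'+2\pi l+\pi+\eta \quad\text{for all } 1\le l\le K.
\end{equation}
For $l$ active at $\beta$, this follows from \eqref{eq:strict}.
For the other $l$, we have $\beta+2\pi l<\varphi(3d/2)$, whereas
\[
    \psi(s_l)\ge\psi(0)\ge\varphi(3d/2)+M\log(4/3)-O(1),
\]
and $M\to\infty$.

Let $j,\dots,K$ be the indices active at $\beta'$, and take the grid of Proposition \ref{prop:grid} with phase $\beta'$.
Its smallest nodes are $b_j,\dots,b_K$.
They lie in $J_1$, because $\beta'+2\pi K\le\varphi(S)+\eta$.
By \eqref{eq:ahead}, its zeros satisfy $z_l^-<s_{l-1}$ and $z_l^+<s_l$ for $j\le l\le K$.
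(Some of these zeros may be negative, which is why we continued the margin past the origin.)
For small $\epsilon$, they are termwise below the zeros $s_{l-1}^+,s_l^-$ of $g_{\mu_\epsilon}$.
Theorem \ref{thm:comparison} gives $b_l\le s_l$ for $j\le l\le K$, which is \eqref{eq:upper} at $\beta'$.

By induction, \eqref{eq:upper} holds at $\beta_+$.
Since $M^2=o(S/d)$, we conclude that
\begin{equation}\label{eq:upper-count}
    \#\{l:s_l\le xS\}\le2+\frac{\varphi(xS)-\varphi(3d/2)}{2\pi}=\frac Sd\br{\frac1{2\pi}\int_0^xa^++o(1)}.
\end{equation}

\emph{Step 3: two more zeros.}
The lower bound needs $2K$ zeros, and Step 1 supplied $2K-2$.
Put $s_0=0$.
We claim that for every $\epsilon'>0$ there is $\z=(z_1<\dots<z_{2K})$ with
\[
    z_{2l-1}\le s_{l-1}+\epsilon', \qquad z_{2l}\le s_l \qquad (1\le l\le K),
\]
such that the nodes of $\mu_\z$ are termwise at least $s_1,\dots,s_K$.
For $l\ge2$, take $z_{2l-1}=s_{l-1}^+$ and $z_{2l}=s_l^-$, with $\epsilon$ small.

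If $s_1>0$, choose $z_1\in(0,\min(\epsilon',s_1))$ with $g_{\mu^*}(z_1)>0$, and take $\epsilon<g_{\mu^*}(z_1)$.
Let $z_2$ be a zero of $g_{\mu_\epsilon}$ in $(z_1,s_1)$.
Then $g_{\mu_\epsilon}-g_{\mu_\z}$ is positive at $z_1$ and vanishes at $2K-1$ later points.

If $s_1=0$, take $z_1=-1/2$ and $z_2=0$.
Then $g_{\mu_\epsilon}-g_{\mu_\z}$ is negative at $0$ and vanishes at $2K-2$ later points, while $\mu_\epsilon-\mu_\z$ has first sign $+1$ because of the atom at the origin.

In both cases, Lemma \ref{lem:signs} forces $\mu_\epsilon-\mu_\z$ to have $2K-1$ sign changes and first sign $+1$.
So the nodes interlace with $s_1$ first, which proves the claim.

\emph{Step 4: the lower bound.}
Use type (L), and let $\beta_-=\varphi(2\delta S)$.
For $\beta\ge\beta_-$, now call an integer $l\ge1$ active if $\beta+2\pi l<\varphi(S)$.
We claim that
\begin{equation}\label{eq:lower}
    l\le K \ \text{ and } \ s_l\le\varphi^{-1}(\beta+2\pi l) \quad\text{for every active } l.
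\end{equation}
For large $\beta$ no index is active.
Suppose that \eqref{eq:lower} holds at $\beta$, let $\max(\beta-\eta,\beta_-)\le\beta'\le\beta$, and let $1,\dots,k$ be the indices active at $\beta'$.
If $k\ge2$, then $k-1$ is active at $\beta$, so $s_{k-1}<S=s_K$.
Hence $k\le K$.

Take the grid with phase $\beta'$.
Its largest nodes are $b_1,\dots,b_k$, and they lie in $J_1$.
For $l\le k$, put $t_l=\varphi^{-1}(\beta+2\pi l)$ if $l$ is active at $\beta$, and $t_l=S$ otherwise.
In both cases $s_l\le t_l$ and $\varphi(t_l)\le\beta+2\pi l$.
By \eqref{eq:strict},
\[
    \psi(t_l)\le\beta'+2\pi l+\pi-\eta<\psi(z_l^+),
\]
so $s_l<z_l^+$.
Since $z_{l-1}^+<z_l^-$ and $z_1^->0$, we also have $s_{l-1}<z_l^-$.
For small $\epsilon'$, the first $2k$ points of $\z$ from Step 3 are therefore termwise below the zeros of the grid.
Theorem \ref{thm:comparison}, applied to $\mu_\z$ and the grid, gives $s_l\le b_l$ for $l\le k$.
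This is \eqref{eq:lower} at $\beta'$.

By induction, \eqref{eq:lower} holds at $\beta_-$.
For $x>2\delta$, it follows that
\[
    \#\{l:s_l\le xS\}\ge\frac{\varphi(xS)-\varphi(2\delta S)}{2\pi}-1=\frac Sd\br{\frac1{2\pi}\int_{2\delta}^xa^-+o(1)}.
\]
Combining this with \eqref{eq:upper-count} and letting $\delta\to0$ in Lemma \ref{lem:profile} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:count}}

\begin{proof}
The first statement is Theorem \ref{thm:main} with $\tau=0$ and $x=1$.
If the second failed, then $K/(1+R^2/d)$ would tend to $0$ or $\infty$ along a sequence with $d\to\infty$ and $R^2/d^3\to\tau\le T$.
Since $0<\int_0^1\rho_\tau<\infty$, Theorem \ref{thm:main} rules out a subsequence with $R^2/d\to\infty$.
So $R^2/d$ is bounded, and as $K\ge1$ we must have $K\to\infty$.
Now the proof of \eqref{eq:upper-count} uses only $S\ge R^2$, and not $S=R^2$.
Apply it with $x=1$ and $S=d\min(\sqrt K,d)$, for which $S/d\to\infty$ and $S/d^3\to0$.
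It gives $K=O(\sqrt K)$, a contradiction.
\end{proof}

\end{document}
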